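# The Sample Average Optimal Value Is Minimax Rate Optimal for Bounded Stochastic Discrete Optimization with Arbitrary Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a sample average approximation (SAA) is biased, and this bias often dominates statistical bounds on the optimality gap. We study how much any other estimator can gain. For every finite solution set, every bounded cost function, and every sample size, the SAA estimators of the optimal value and of the gap are shown to be minimax within a universal constant factor. The worst case is taken over all distributions and all subsets of the solution set, and the competing estimator may know both the cost function and the subset. A corresponding bound holds for sequential stopping rules. For one fixed feasible set, larger gains are possible but limited: if costs lie in $[0,1]$ and some estimator has worst-case error $\varepsilon\ge N^{-1/2}$ with $N$ observations, then SAA has error $O(\varepsilon)$ with $O(\varepsilon^{-1}N\log 2N)$ observations. The minimax result for the optimal value extends to unbounded costs under one moment constraint, if arbitrary deterministic costs may be added to the objective.

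**Key words.** stochastic programming, discrete optimization, sample average approximation, optimality gap, stopping rules, minimax lower bounds, generic chaining

**AMS subject classifications.** 90C15, 90C10, 62C20

## 1. Introduction

We consider problems of the form

$$v_P(T):=\min_{x\in T}\{g_P(x):=\mathbb E_PG(x,W)\}.\tag{1.1}$$

The cost function $G$ is defined on $\mathcal S\times\mathcal W$, where $\mathcal S$ is finite and $\mathcal W$ is a measurable space of scenarios, and each $G(x,\cdot)$ is measurable. The nonempty set $T\subset\mathcal S$ consists of the solutions that satisfy some deterministic side constraints. The distribution $P$ is known only through an independent sample $W^1,\dots,W^N$. The sample average approximation (SAA) method computes

$$\hat g_N(x):=\frac1N\sum_{j=1}^NG(x,W^j),\qquad \hat v_N(T):=\min_{x\in T}\hat g_N(x).$$

Since $\mathbb E\hat v_N(T)\le v_P(T)$, the statistic $\hat g_N(\hat x)-\hat v_N(T)$ overestimates, on average, the optimality gap of a candidate $\hat x\in T$ [12, 13].

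Kleywegt, Shapiro, and Homem-de-Mello [9] found this bias to be the main practical weakness of the method. Their algorithm produced good solutions long before it could certify them, and they concluded by calling for a more efficient gap estimator. Later proposals include single and double replication procedures [1], the jackknife [14], matching of scenarios [16], and bagging [10].

We show that no general-purpose estimator improves on SAA by more than a constant factor. Let

$$\rho_N(T):=\inf_{\tilde v}\ \sup_Q\ \mathbb E_Q|\tilde v-v_Q(T)|.$$

Here $Q$ ranges over all distributions on $\mathcal W$, and $\tilde v$ ranges over all estimators based on $N$ observations. An estimator may be randomized, may depend on $G$ and $T$, and may use unlimited computation. We prove that for every bounded $G$ and every $N$,

$$\max_{T\subset\mathcal S}\ \sup_Q\ \mathbb E_Q|\hat v_N(T)-v_Q(T)|\ \le\ C\max_{T\subset\mathcal S}\rho_N(T),\tag{1.2}$$

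where $C$ is a universal constant. The same holds for the optimality gap. Three features of (1.2) should be noted.

1. It holds for each cost function separately, whatever the dependence among the costs of different solutions.
2. It is not asymptotic, and no factor depending on $N$ or $|\mathcal S|$ is lost.
3. The maximum over side constraints is necessary. For a single feasible set, the two errors can differ by a factor of order $\sqrt N$.

The closest earlier results concern special problems or lose a growing factor. For convex problems, Guigues, Juditsky, and Nemirovski [7] give confidence intervals for the optimal value and a lower bound of order $N^{-1/2}$ on their width. Shalev-Shwartz et al. [15] bound the error of the empirical optimal value in terms of the performance of an arbitrary learning rule, by a birthday argument that squares the sample size. Bun, Desai, and Ferreira Pinto [5] relate identity testing to Rademacher complexity, also with a quadratic loss. For binary classes of VC dimension $d$, Blais, Ferreira Pinto, and Harms [2] prove testing lower bounds of order $d/\log d$. Valiant and Valiant [18] show that plug-in estimates of certain distances can be beaten by a logarithmic factor in sample size. Yang and Yuan [21] study the different question of the regret of the SAA solution in linear problems.

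Our proof retains a random subset of the solutions and hides a good solution in it. Random subsets have long been used to imitate a distribution [20] and to construct properties that are hard to test [6], and we bound detectability by the standard second moment method [8]. There are two new steps. First, we thin a generic chaining tree at all scales simultaneously. Second, we choose the scenarios by an extremal argument that makes Gaussian chaining sharp for the discrete sampling problem.

Section 2 proves the lower bound. Section 3 derives its consequences for estimators and stopping rules, and treats fixed feasible sets and unbounded costs. Section 4 gives examples, and section 5 concludes.

## 2. Lower bounds

It is convenient to work with the rewards $f_x:=-G(x,\cdot)$ and to write $Pf:=\int f\,dP$. The bias is

$$\beta_N(P):=v_P(\mathcal S)-\mathbb E_P\hat v_N(\mathcal S)\ge0.$$

The letter $C$ denotes universal constants. Except in section 3.4, our theorems use the following condition.

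*Assumption (A).* There is $B>0$ such that $|G(x,w)-G(x,w')|\le B$ for all $x,w,w'$.

A prior $\Pi$ on distributions induces the law $\int Q^{\otimes N}\Pi(dQ)$ of the sample. The *sample distance* between two priors is the total variation distance between these laws. We use the following standard fact repeatedly. Suppose the sample distance is at most $1/2$, and a quantity is at most $t$ on one support and at least $t+\varepsilon$ on the other. Then every estimator of that quantity has worst-case mean absolute error at least $\varepsilon/8$. Indeed, comparing the estimator with $t+\varepsilon/2$ gives a test, and one of its error probabilities is at least $1/4$.

### 2.1. Arrays of scenarios

An *array* is a list $z=(w_1,w_1',\dots,w_n,w_n')$ of $n$ pairs of scenarios, with repetitions allowed. For $\theta\in[-1,1]^n$, let

$$Q_\theta:=\frac1{2n}\sum_{i=1}^n\big[(1+\theta_i)\delta_{w_i}+(1-\theta_i)\delta_{w_i'}\big].$$

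Then

$$nQ_\theta f_x=m_x+\langle a_x,\theta\rangle,\tag{2.1}$$

where

$$m_x:=\frac12\sum_i\big(f_x(w_i)+f_x(w_i')\big),\qquad a_{x,i}:=\frac12\big(f_x(w_i)-f_x(w_i')\big).$$

Let $\sigma$ be uniform on $\{-1,1\}^n$, and let $\xi$ be standard normal in $\mathbb R^n$. For nonempty $T\subset\mathcal S$, define

$$b(z,T):=\mathbb E\max_{x\in T}\langle a_x,\sigma\rangle,\qquad \gamma(z,T):=\mathbb E\max_{x\in T}\langle a_x,\xi\rangle,$$

$$s(z,T):=\max_{x\in T}m_x-\min_{x\in T}m_x,\qquad D(z,T):=\max_{x\in T}\|a_x\|_2.$$

We need three classical results. First, the Efron–Stein inequality [4, Chapter 3] gives

$$\operatorname{Var}\max_{x\in T}\langle a_x,\sigma\rangle\le2D(z,T)^2.\tag{2.2}$$

Second, Bonami's inequality [3] states that if $h(\sigma)=\sum_J\hat h(J)\prod_{i\in J}\sigma_i$ and $0\le\delta\le1$, then

$$\sum_J\delta^{|J|}\hat h(J)^2\le\big(\mathbb E|h|^{1+\delta}\big)^{2/(1+\delta)}.\tag{2.3}$$

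Third, call a sequence $\mathcal A=(\mathcal A_k)_{k\ge0}$ of successively finer partitions of $T$ *admissible* if $\mathcal A_0=\{T\}$ and $|\mathcal A_k|\le2^{2^k}$. Let $A_k(x)$ be the cell of $\mathcal A_k$ that contains $x$, and put

$$\Gamma(\mathcal A):=\max_{x\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(x),$$

where distances are $\|a_x-a_y\|_2$. Talagrand's majorizing measure theorem [17, Theorem 2.4.1], together with $b\le\sqrt{\pi/2}\,\gamma$, gives a universal constant $L_0$ such that

$$\begin{aligned}b(z,T)&\le L_0\Gamma(\mathcal A)&&\text{for every admissible }\mathcal A,\\ \Gamma(\mathcal A)&\le L_0\gamma(z,T)&&\text{for some admissible }\mathcal A.\end{aligned}\tag{2.4}$$

### 2.2. Hiding a good solution

We identify a distribution of $\theta$ with the corresponding prior on $Q_\theta$.

**Proposition 2.1.** *For each $\Lambda\ge1$ there is a positive integer $K=K(\Lambda)$ with the following property. Let $z$ be an array of $n\ge KN$ pairs, and suppose that*

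$$b:=b(z,T)>0,\qquad \gamma(z,T)\le\Lambda b,\qquad D(z,T)\le b/1000.$$

*Then there are a nonempty set $T'\subset T$, a solution $\hat x\in T\setminus T'$, and finitely supported priors $\Pi_0,\Pi_1$ on $[-1,1]^n$ with sample distance at most $1/10$, such that, with $\tau:=b/24$,*

$$\begin{aligned}\max_{x\in T'}\langle a_x,\theta\rangle&\le2\tau&&\text{on the support of }\Pi_0,\\ 7\tau\le\langle a_{\hat x},\theta\rangle&\le9\tau&&\text{on both supports},\\ \max_{x\in T'}\langle a_x,\theta\rangle&\ge15\tau&&\text{on the support of }\Pi_1.\end{aligned}\tag{2.5}$$

*Proof.* Let $X=X(\sigma)$ maximize $\langle a_x,\sigma\rangle$ over $T$, with ties broken by a fixed rule, and put $p(A):=\Pr(X\in A)$. Fix an integer $j\ge1$ with $L_0^2\Lambda2^{-j/2}\le1/24$. Take an admissible sequence with $\Gamma(\mathcal A)\le L_0\Lambda b$. We may assume that its cells are singletons from some level $k_*>j$ onward.

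*Step 1: a random subset.* Put $M_k:=1$ for $1\le k\le j$ and $M_k:=2^{2^{k-j-1}}$ for $k>j$. Thus

$$M_1\cdots M_k=2^{2^{k-j}-1}\qquad(k\ge j).\tag{2.6}$$

Construct a labeled tree of depth $k_*$ whose root has label $T$. A node at depth $k-1$ with label $A$ has $M_k$ children. Their labels are drawn independently from the cells $A'\in\mathcal A_k$ contained in $A$, with probabilities $p(A')/p(A)$. Each leaf is then labeled by a single solution, which has the law of $X$. Let $T'$ be the set of leaf labels.

Every cell at a level $k\le k_*$ that meets $T'$ is the label of a node at depth $k$. By (2.6), the restrictions of $\mathcal A_j,\mathcal A_{j+1},\dots$ to $T'$ therefore form an admissible sequence for $T'$. The shift of the index by $j$ gives, for every realization of the tree,

$$b(z,T')\le L_02^{-j/2}\Gamma(\mathcal A)\le\tau.\tag{2.7}$$

Let $\nu_0$ be the uniform law of $\sigma$. Given the tree, define $\nu_1$ by choosing a leaf uniformly and drawing $\sigma$ conditionally on $X(\sigma)$ being its label. Under $\nu_1$ we have $X(\sigma)\in T'$. The average of $\nu_1$ over trees is $\nu_0$.

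*Step 2: a sample cannot distinguish $\nu_1$ from $\nu_0$.* Let $I_1,\dots,I_N$ be independent uniform indices in $\{1,\dots,n\}$, and let $Y:=(I_l,\sigma_{I_l})_{l\le N}$. In this step, expectations over $Y$ are taken under $\nu_0$. Put $\delta:=1/K$.

By a union bound, a fixed set $J$ is contained in $\{I_1,\dots,I_N\}$ with probability at most $(N/n)^{|J|}\le\delta^{|J|}$. Conditioning on $Y$ retains exactly the Fourier terms indexed by such sets. Hence

$$\mathbb E\big(\mathbb E[h\mid Y]\big)^2\le\sum_J\delta^{|J|}\hat h(J)^2.$$

For $p(A)>0$, let $L_A:=\Pr(X\in A\mid Y)/p(A)$. This is the likelihood ratio of $Y$ when $\sigma$ is conditioned on $X\in A$. Apply (2.3) to the indicator of this event, and then use Hölder's inequality. Summing over cells of positive probability, we obtain

$$1\le\chi_k:=\sum_{A\in\mathcal A_k}p(A)\,\mathbb EL_A^2\le\sum_{A\in\mathcal A_k}p(A)^{\frac{1-\delta}{1+\delta}}\le|\mathcal A_k|^{2\delta}.\tag{2.8}$$

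The likelihood ratio $Z$ of $Y$ under $\nu_1$ is the average of $L_{\{x\}}$ over the leaves. Consider two leaves whose last common ancestor has depth $k$. Given its label $A$, the two leaf labels are independent, and each of the two likelihood ratios has conditional mean $L_A$. The expected product of these ratios, over the tree and $Y$, is therefore $\chi_k$.

Two independent uniform leaves have the same ancestor at depth $k$ with probability $(M_1\cdots M_k)^{-1}$. Since $\chi_0=1$, it follows that

$$\mathbb E(Z-1)^2\le\sum_{k=1}^{k_*}\frac{\chi_k-1}{M_1\cdots M_k}\le2\sum_{k\ge1}\big(2^{2\delta2^k}-1\big)2^{-2^{k-j}}.$$

The last series depends only on $j$ and $\delta$, and it tends to zero as $\delta\to0$ by dominated convergence. Choose $K$ so that this bound is at most $1/100$. Given the tree, let $\Delta$ be the total variation distance between the two laws of $Y$. Then $\mathbb E\Delta\le1/20$.

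*Step 3: the candidate.* Draw a uniform sign vector $\sigma^0$ independently of the tree and of $\sigma$, and set

$$\hat x:=X(\sigma^0),\qquad\theta:=\tfrac13\sigma^0+\tfrac23\sigma.$$

Then $Q_\theta=\frac13Q_{\sigma^0}+\frac23Q_\sigma$. Given $\sigma^0$, a sample of size $N$ from $Q_\theta$ can be generated from $Y$. The priors on $\theta$ induced by $\nu_0$ and $\nu_1$ thus have sample distance at most $\Delta$.

Under both priors we impose the conditions

$$|\langle a_{\hat x},\sigma^0\rangle-b|\le\tau,\qquad|\langle a_{\hat x},\sigma\rangle|\le\tau.$$

Under $\nu_0$ we also impose

$$\max_{x\in T'}\langle a_x,\sigma^0\rangle\le2\tau,\qquad\max_{x\in T'}\langle a_x,\sigma\rangle\le2\tau,$$

and under $\nu_1$ we also impose

$$\langle a_{X(\sigma)},\sigma\rangle\ge b-\tau,\qquad|\langle a_{X(\sigma)},\sigma^0\rangle|\le\tau.$$

These conditions imply (2.5).

After averaging over the tree, $\sigma$ and $\sigma^0$ are independent and uniform under either prior. Under $\nu_0$ they are also independent of the tree. By (2.2), (2.7), and Chebyshev's inequality, each condition fails with probability at most $2D^2/\tau^2$, where $D:=D(z,T)$.

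Let $q_i$ be the probability, given the tree and $\sigma^0$, that one of the four conditions for $\nu_i$ fails. Then

$$\mathbb E(q_0+q_1+\Delta)\le16D^2/\tau^2+1/20<1/10.$$

Fix a tree and a vector $\sigma^0$ with $q_0+q_1+\Delta\le1/10$. Let $\Pi_i$ be the law of $\theta$ under $\nu_i$, conditioned on its four conditions. This conditioning changes the prior by at most $q_i$ in total variation, so the sample distance is at most $1/10$. Finally, the first two lines of (2.5) show that $\hat x\notin T'$. □

### 2.3. Choice of the scenarios

Proposition 2.1 requires $\gamma$ and $b$ to be comparable, which fails for general arrays. To apply it, we also need the offsets $m_x$ in (2.1) to be nearly equal. Both properties will come from nearly maximizing the following expression. For $\kappa>0$, let

$$\Psi_n(\kappa):=\sup_{z,T}\ \{b(z,T)-\kappa s(z,T)\},$$

where $z$ ranges over arrays of $n$ pairs and $T$ over nonempty subsets of $\mathcal S$. Under Assumption (A), $0\le\Psi_n(\kappa)\le nB/2$.

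Let $u_n(P,T):=\mathbb E\,b(\mathbf z,T)$, where the $2n$ entries of $\mathbf z$ are drawn independently from $P$. Exchanging the entries of a pair does not change their joint law, so

$$2u_n(P,T)=\mathbb E\max_{x\in T}\sum_{i=1}^n\big(f_x(W_i)-f_x(W_i')\big).$$

By Jensen's inequality, for either choice of sign,

$$\mathbb E\max_{x\in T}\ \pm\sum_{i=1}^n\big(f_x(W_i)-Pf_x\big)\le2u_n(P,T).\tag{2.9}$$

**Lemma 2.2.** *Suppose that Assumption (A) holds and $\kappa\le1/8$. Then, for all $P$ and $T$,*

$$u_n(P,T)\le2\Psi_n(\kappa)+2\kappa n\Big(\max_{x\in T}Pf_x-\min_{x\in T}Pf_x\Big).\tag{2.10}$$

*Moreover,*

$$\beta_N(P)\le4\Psi_N(1/8)/N+2B/\sqrt N.\tag{2.11}$$

*Proof.* Write $u:=u_n(P,T)$, and let $r$ be the difference in parentheses in (2.10). By (2.9), $\mathbb Es(\mathbf z,T)\le nr+4u$. The definition of $\Psi_n$ now gives $u\le\Psi_n(\kappa)+\kappa nr+4\kappa u$, which implies (2.10).

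For (2.11), put $h:=B/\sqrt N$ and consider the nonempty sets among

$$T_l:=\{x: lh\le g_P(x)-v_P(\mathcal S)<(l+1)h\},\qquad l=0,1,\dots.$$

Let $E_l:=\max_{x\in T_l}\{g_P(x)-\hat g_N(x)\}$. By (2.9) and (2.10),

$$\mathbb EE_l\le4\Psi_N(1/8)/N+h/2.$$

The bounded differences inequality [4, Theorem 6.2] gives $\Pr(E_l-\mathbb EE_l>th)\le e^{-2t^2}$ for $t\ge0$. Since $v_P(\mathcal S)-\hat v_N(\mathcal S)\le\max_l(E_l-lh)$,

$$\beta_N(P)\le\max_l\mathbb EE_l+h\sum_{l\ge0}\int_l^\infty e^{-2t^2}dt.$$

The sum is less than one. □

The next lemma uses the fact that multiplicities in a resample have heavier tails than normal variables.

**Lemma 2.3.** *There is a universal constant $K_0\ge1$ with the following property. If $z$ is an array of $n$ pairs and $U$ is uniform on its $2n$ entries, then $\gamma(z,T)\le K_0u_n(U,T)$ for every $T$.*

*Proof.* List the entries as $z_1,\dots,z_{2n}$, and put $y_{x,l}:=f_x(z_l)-Uf_x$ and $u:=u_n(U,T)$. For independent draws from $U$, let

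$$h_\pm(k):=\mathbb E\max_{x\in T}\ \pm\sum_{i=1}^k\big(f_x(W_i)-Uf_x\big).$$

These functions are subadditive, and they are nondecreasing by Jensen's inequality. By (2.9), $h_\pm(k)\le2u(1+k/n)$.

If the number of draws is Poisson with mean $n$, the entries have independent Poisson multiplicities with mean $1/2$. Let $\zeta_1,\dots,\zeta_{2n}$ be independent, each a difference of two independent Poisson variables with mean $1/2$. It follows that

$$\mathbb E\max_{x\in T}\sum_l\zeta_ly_{x,l}\le8u.$$

We now use a standard comparison argument [11, Lemma 4.6]. Since $\Pr(\zeta_l=k)\ge e^{-1}2^{-k}/k!$ for $k\ge0$, there is a universal $K_1\ge1$ such that $\Pr(|\xi_l|>t)\le K_1\Pr(|\zeta_l|>t)$ for all $t\ge0$, where the $\xi_l$ are independent standard normal variables. If the $\eta_l$ are independent Bernoulli variables with mean $1/K_1$, then $|\eta_l\xi_l|$ is stochastically dominated by $|\zeta_l|$.

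The function $t\mapsto\mathbb E_\sigma\max_x\sum_l\sigma_lt_ly_{x,l}$ is convex and even in each coordinate, and hence nondecreasing in each $|t_l|$. Together with Jensen's inequality, this gives

$$\frac1{K_1}\mathbb E\max_{x\in T}\sum_l\xi_ly_{x,l}\le\mathbb E\max_{x\in T}\sum_l\eta_l\xi_ly_{x,l}\le8u.$$

Finally, $\gamma(z,T)$ is at most the average of the two expected Gaussian maxima formed from the unprimed and the primed coordinates of $y_x$. By Jensen's inequality, each is at most the expected maximum formed from all $2n$ coordinates. Take $K_0:=8K_1$. □

From now on we fix the universal constant $K:=K(96K_0)$.

### 2.4. The bias as a lower bound for all procedures

The cost of a single solution can be estimated with error at most $B/\sqrt N$. The following theorem applies whenever the bias exceeds a fixed multiple of this amount.

**Theorem 2.4.** *There is a universal constant $C$ with the following property. Suppose that Assumption (A) holds and that $\beta:=\beta_N(P)\ge CB/\sqrt N$ for some $P$. Put $\varepsilon:=\beta/C$. Then there are $T\subset\mathcal S$, $\hat x\in T$, and finitely supported priors $\Pi_0,\Pi_1$ on distributions, with sample distance at most $1/10$, such that:*

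*(i) under every distribution in the support of $\Pi_0$, the solution $\hat x$ is better than every other solution in $T$ by at least $\varepsilon$;*

*(ii) under every distribution in the support of $\Pi_1$, the optimality gap of $\hat x$ in $T$ is at least $\varepsilon$;*

*(iii) $v_Q(T)\ge v_{Q'}(T)+\varepsilon$ whenever $Q$ is in the first support and $Q'$ is in the second.*

*All these distributions are carried by one set of at most $CN$ scenarios.*

*Proof.* Put $n:=KN$, $\kappa:=1/(8K)$, and $D:=B\sqrt n$. Then $\|a_x\|_2\le D$ for every array of $n$ pairs.

Repeating an array $K$ times multiplies $s$ by $K$ and, by Jensen's inequality, does not decrease $b$. If $C\ge4$, it follows from (2.11) that

$$\Psi_n(\kappa)\ge\Psi_N(1/8)\ge N\beta/8.$$

Choose $z$ and $T_0$ such that $b_0:=b(z,T_0)$ and $s_0:=s(z,T_0)$ satisfy $b_0-\kappa s_0\ge\Psi_n(\kappa)/2$. In particular,

$$s_0\le b_0/\kappa,\qquad b_0\ge\frac{N\beta}{16}\ge\frac{CD}{16\sqrt K}.\tag{2.12}$$

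Let $U$ be uniform on the entries of $z$, so that $nUf_x=m_x$. By (2.10),

$$u_n(U,T_0)\le2\Psi_n(\kappa)+2\kappa s_0\le4b_0.$$

Lemma 2.3 then gives $\gamma(z,T_0)\le4K_0b_0$.

By (2.12), we can split $T_0$ into at most $J:=384K$ groups, within each of which $m_x$ varies by at most $b_0/48$. By (2.2) and the Cauchy–Schwarz inequality, some group $T_1$ satisfies

$$b:=b(z,T_1)\ge b_0-\sqrt{2J}\,D.$$

If $C$ is large enough, (2.12) ensures that $b\ge b_0/2$ and $D\le b/1000$. Hence

$$\gamma(z,T_1)\le8K_0b,\qquad s(z,T_1)\le b/24.$$

Apply Proposition 2.1 to $T_1$, and let $T:=T'\cup\{\hat x\}$. Consecutive ranges in (2.5) are at least $5\tau$ apart, while the offsets $m_x$ differ by at most $\tau$. By (2.1), assertions (i)–(iii) hold with margin

$$\frac{4\tau}n=\frac b{6n}\ge\frac\beta{192K}.$$

The array has $2KN$ entries, so it suffices to require also that $C\ge192K$. □

## 3. Consequences for algorithm design

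### 3.1. Estimators of the value and of the gap

For $\hat x\in T$, let $\operatorname{gap}_Q(\hat x,T):=g_Q(\hat x)-v_Q(T)$. Let $\rho_N(\hat x,T)$ be the minimax mean absolute error for estimating this quantity from $N$ observations.

**Theorem 3.1.** *There is a universal constant $C$ such that, under Assumption (A) and for every $N\ge1$, inequality (1.2) holds and*

$$\max_{\hat x\in T\subset\mathcal S}\ \sup_Q\ \mathbb E_Q\big|\hat g_N(\hat x)-\hat v_N(T)-\operatorname{gap}_Q(\hat x,T)\big|\le C\max_{\hat x\in T\subset\mathcal S}\rho_N(\hat x,T).$$

*Proof.* Let $B$ be the largest oscillation of the functions $G(x,\cdot)$. If $B=0$, there is nothing to prove. Fix $T$ and $Q$, and let $\beta$ be the corresponding bias. By the Efron–Stein inequality,

$$\mathbb E_Q|\hat v_N(T)-v_Q(T)|\le\beta+B/\sqrt N.\tag{3.1}$$

Choose $x,w,w'$ with $|G(x,w)-G(x,w')|\ge B/2$. Consider the two distributions on $\{w,w'\}$ that give $w$ probabilities $1/2$ and $1/2+1/(4\sqrt N)$. By Pinsker's inequality, their sample distance is at most $1/2$. Their expected costs at $x$ differ by at least $B/(8\sqrt N)$. Thus $\rho_N(\{x\})\ge B/(64\sqrt N)$.

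This controls (3.1) unless $\beta$ satisfies the hypothesis of Theorem 2.4. In that case, apply the theorem with $T$ in place of $\mathcal S$. By part (iii), some subset has minimax error at least $\beta/(8C)$. This proves (1.2).

For the gap, fix $x_0\in\mathcal S$ and replace $G$ by $G-G(x_0,\cdot)$. Gaps, their SAA estimators, and biases are unchanged. Define $B$ for the new costs. The SAA error is at most $\beta+2B/\sqrt N$, and parts (i) and (ii) of Theorem 2.4 control large $\beta$ as before.

To control $B/\sqrt N$, use the two-point construction for the new costs with $T=\{x,x_0\}$. The gaps of $x$ and $x_0$ are $[g_Q(x)]^+$ and $[-g_Q(x)]^+$. At least one of them differs by $B/(16\sqrt N)$ or more between the two distributions. □

The comparison is made at equal total numbers of observations. Procedures that split, resample, or reweight those observations are included among the competitors.

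### 3.2. Stopping rules

A stopping rule observes $W^1,W^2,\dots$ and may at any time accept the candidate $\hat x$. It may be randomized and may depend on $G$, $T$, and $\hat x$.

**Corollary 3.2.** *Suppose that Assumption (A) holds, and fix $\varepsilon>0$ and $N$. Suppose that for all $\hat x\in T\subset\mathcal S$ there is a stopping rule with the following properties under every distribution:*

*(a) if the gap of $\hat x$ exceeds $\varepsilon$, the rule accepts with probability at most $1/4$;*

*(b) if $\hat x$ is better than every other solution in $T$ by more than $\varepsilon$, the rule accepts within $N$ observations with probability at least $1/2$.*

*Then, for every $P$ and all $\hat x\in T\subset\mathcal S$,*

$$\mathbb E_P[\hat g_N(\hat x)-\hat v_N(T)]\le\operatorname{gap}_P(\hat x,T)+C\max\{\varepsilon,B/\sqrt N\}.$$

*Proof.* Take $C$ from Theorem 2.4. If the conclusion fails, that theorem applies to $T$ and gives a margin greater than $\varepsilon$. For the resulting subset and candidate, acceptance within $N$ observations has probability at least $1/2$ under $\Pi_0$ and at most $1/4$ under $\Pi_1$. This contradicts the bound $1/10$ on the sample distance. □

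### 3.3. A fixed feasible set

An estimator designed for one feasible set can do much better than SAA; see section 4.1. The next theorem limits the resulting saving in sample size. Its proof adapts the Chebyshev moment matching used by Wu and Yang [19] for support size estimation. Convexity lets us apply that technique to an arbitrary optimal value function.

**Theorem 3.3.** *Under Assumption (A), for every $P$ and all positive integers $M,N$,*

$$\beta_M(P)\le2\rho_N(\mathcal S)+CB\log(2N)\Big(\frac NM+\frac1N\Big).\tag{3.2}$$

*Proof.* Solutions with $\sup f_x<\max_y\inf f_y$ are never optimal and can be deleted. After subtracting a common constant, we then have $|f_x|\le B$. For a finite measure $\mu$, write $|\mu|$ for its mass and put $V(\mu):=\max_x\mu f_x$. This function is convex and positively homogeneous.

Put

$$n:=2N,\qquad L:=\lceil2\log n\rceil,\qquad t_-:=1/M,\qquad t_+:=L/(2e^2n).$$

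We may assume that $L^2t_-/t_+\le1/4$, because otherwise (3.2) follows from $\beta_M(P)\le2B$.

*Step 1: matching moments.* Let $t_0,\dots,t_L$ be the extreme points of the Chebyshev polynomial of degree $L$ on $[t_-,t_+]$. Let $c_l$ be the value at zero of the corresponding Lagrange basis polynomial. Then $\sum_lc_lp(t_l)=p(0)$ for all polynomials $p$ of degree at most $L$. The signs of the $c_l$ alternate, so applying this identity to the Chebyshev polynomial gives

$$\sum_l|c_l|=\cosh\big(2L\operatorname{artanh}\sqrt{t_-/t_+}\big).$$

Since $\sum_lc_l=1$, the total negative weight satisfies

$$\eta:=\sum_lc_l^-=\sinh^2\big(L\operatorname{artanh}\sqrt{t_-/t_+}\big)\le\frac{2L^2t_-}{t_+}=\frac{4e^2Ln}M.$$

In particular, $\eta\le1/2$. The probability measures

$$\pi_0:=\frac{\delta_0+\sum_lc_l^-\delta_{t_l}}{1+\eta},\qquad\pi_1:=\frac{\sum_lc_l^+\delta_{t_l}}{1+\eta}$$

have the same moments up to order $L$. Their common mean is at most $\eta t_+$.

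*Step 2: two random measures.* Let

$$\mu_i:=\pi_i(\{0\})P+\sum_{t>0}t\,\mathcal N_{i,t},$$

where the $\mathcal N_{i,t}$ are independent Poisson processes with intensities $\pi_i(\{t\})P/t$. The mass $|\mu_i|$ has mean one and variance at most $\eta t_+$. The random part of $\mu_0$ has expected mass at most $\eta$, so

$$\mathbb EV(\mu_0)\le V(P)+2B\eta.\tag{3.3}$$

We can generate $\mathcal N_{1,t}$ from a Poisson process of intensity $M\pi_1(\{t\})P$ by keeping each point with probability $1/(Mt)\le1$. Given the unthinned processes, the mean of $\mu_1$ is $\mathcal N/M$, where $\mathcal N$ is a Poisson process of intensity $MP$. Jensen's inequality and $\mathbb E\big||\mathcal N|-M\big|\le\sqrt M$ give

$$\mathbb EV(\mu_1)\ge\mathbb EV(\mathcal N/M)\ge V(P)+\beta_M(P)-B/\sqrt M.\tag{3.4}$$

*Step 3: the observations.* Given $\mu_i$, observe a Poisson process of intensity $n\mu_i$. Its unconditional law can be generated as follows. Independently for each $k\ge1$, draw a Poisson number of points from $P$, with mean

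$$\lambda_{i,k}:=n\int e^{-nt}\frac{(nt)^{k-1}}{k!}\,\pi_i(dt),$$

and repeat each point $k$ times. Expand the exponential and use the matching moments. The total variation distance between the two observation laws is at most

$$\sum_k|\lambda_{0,k}-\lambda_{1,k}|\le n\sum_{l>L}\frac{(2nt_+)^l}{l!}\le n\sum_{l>L}e^{-l}\le\frac1n.\tag{3.5}$$

Take an estimator of $V$ based on $N$ observations, with worst-case error $\rho$, and truncate it to $[-B,B]$. Let $\tilde V$ be its value on the first $N$ observed points in a random order, or zero if fewer than $N$ points are observed. By Chebyshev's inequality, the latter event has probability at most $4/n+4\eta t_+$. Otherwise, given $\mu_i$, these points are independent draws from $\mu_i/|\mu_i|$. Thus

$$|\mathbb E_i\tilde V-\mathbb EV(\mu_i)|\le\rho+B\big(4/n+4\eta t_++\sqrt{\eta t_+}\big).$$

By (3.5), $|\mathbb E_1\tilde V-\mathbb E_0\tilde V|\le2B/n$. Combining these bounds with (3.3) and (3.4), we obtain

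$$\beta_M(P)\le2\rho+CB\big(\eta+t_++1/n+M^{-1/2}\big).$$

Since $M^{-1/2}\le N/M+1/N$, letting $\rho$ decrease to $\rho_N(\mathcal S)$ proves (3.2). □

In particular, suppose that $B=1$ and $\rho_N(\mathcal S)\le\varepsilon$, where $N^{-1/2}\le\varepsilon\le1$. By (3.1) and (3.2), SAA has error $O(\varepsilon)$ with $M=\lceil\varepsilon^{-1}N\log2N\rceil$ observations.

### 3.4. Unbounded costs

We now drop Assumption (A) and allow a known deterministic cost $c(x)$ to be added to the objective, as in a two-stage model.

Let $\psi:\mathcal W\to[0,\infty)$ be measurable, with $\psi(w_0)\le1/2$ for some $w_0$. Let $\mathcal P_\psi$ consist of the distributions $P$ for which $P\psi\le1$ and all costs are integrable. Define

$$r_N(P):=\mathbb E_P\max_{x\in\mathcal S}|\hat g_N(x)-g_P(x)|,\qquad R_N:=\sup_{P\in\mathcal P_\psi}r_N(P).$$

For every $c$, the SAA estimator of $\min_x\{c(x)+g_P(x)\}$ has mean absolute error at most $R_N$ on $\mathcal P_\psi$.

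**Theorem 3.4.** *If $R_N<\infty$, there is $c:\mathcal S\to\mathbb R$ such that every estimator of $\min_x\{c(x)+g_P(x)\}$ based on $N$ observations has worst-case mean absolute error at least $R_N/C$ on $\mathcal P_\psi$. The constant $C$ is universal.*

*Proof.* Assume $R_N>0$, and let $n:=KN$. The sequence $kr_k(P)$ is nondecreasing and subadditive, so $R_N/K\le R_n\le R_N$.

For an array $z$ of $n$ pairs, let $U$ be uniform on its entries, and put

$$\lambda:=\frac1{4(1+U\psi)},\qquad Q_\theta':=(1-\lambda)\delta_{w_0}+\lambda Q_\theta.$$

Since $Q_\theta\le2U$, all the $Q'_\theta$ belong to $\mathcal P_\psi$. Generate a sample from $Q_0'$ by drawing from $U$ and replacing each draw by $w_0$ with probability $1-\lambda$. Averaging over the replacements shows that $\lambda r_n(U)\le r_n(Q_0')\le R_n$.

Write $b,\gamma,D$ for the quantities associated with $(z,\mathcal S)$. By Lemma 2.3,

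$$\gamma\le K_0u_n(U,\mathcal S)\le K_0nr_n(U)\le K_0nR_n/\lambda.\tag{3.6}$$

Choose $P\in\mathcal P_\psi$ with $r_n(P)\ge R_n/2$, and draw the array from $P$. Symmetrization gives

$$nr_n(P)\le2\,\mathbb E\max_x|\langle a_x,\sigma\rangle|\le2\,\mathbb E(2b+D).$$

Also, $\mathbb E(1/\lambda)\le8$. Hence some array satisfies

$$2b+D\ge nR_n/(32\lambda).\tag{3.7}$$

Fix this array. For any nonempty $T'$, set $c(x):=Q_0'f_x$ on $T'$ and make $c$ sufficiently large elsewhere. On any prescribed finite collection of the $Q'_\theta$, the optimal value is then $-(\lambda/n)\max_{x\in T'}\langle a_x,\theta\rangle$.

If $D\le b/1000$, then (3.6) and (3.7) give $b\ge nR_n/(96\lambda)$ and $\gamma\le96K_0b$. Proposition 2.1 provides $T'$ and two priors whose optimal values are separated by at least $13\lambda b/(24n)\ge R_n/200$. Mixing with $\delta_{w_0}$ does not increase their sample distance.

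If $D>b/1000$, choose $x$ with $\|a_x\|_2=D$ and take $T':=\{x\}$. Compare $\theta=0$ with $\theta=a_x/(2D)$. The chi-square divergence for one observation is at most $1/(4n)$, so the sample distance is at most $1/2$. By (3.7), the optimal values differ by $\lambda D/(2n)\ge R_n/C$.

In both cases, the claim follows from $R_n\ge R_N/K$. □

## 4. Examples

### 4.1. Side constraints are necessary

Let $\mathcal W=\{1,\dots,k\}$ with $k\ge2$. On the probability simplex, consider the convex function

$$\Phi(p):=\frac1k\sum_{i=1}^k(1-p_i)^k.$$

Its tangent plane at $q$ is the expectation under $p$ of the reward

$$f_q(i):=\Phi(q)+\partial_i\Phi(q)-\langle\nabla\Phi(q),q\rangle.$$

These rewards satisfy Assumption (A) with $B=1$. Choose a finite set $\mathcal S$ of points $q$ such that the maximum of their tangent planes is within $k^{-2}$ of $\Phi$ everywhere.

The fraction of scenarios missed by $k$ observations is an unbiased estimator of $\Phi(p)$, with variance at most $1/k$. Therefore

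$$\rho_k(\mathcal S)\le k^{-1/2}+k^{-2}.$$

Now let $P$ be uniform, and let $\hat p$ be the empirical distribution of $M\ge k$ observations. Then $\mathbb E\Phi(\hat p)=\mathbb E(1-1/k)^H$, where $H$ is the number of distinct indices among $k$ uniform draws from $\{1,\dots,M\}$. We have

$$k-\mathbb EH=\sum_{l=0}^{k-1}\big[1-(1-1/M)^l\big]\ge\frac{k(k-1)}{4M}.$$

Jensen's inequality and $(1-1/k)^k\ge1/4$ give

$$\beta_M(P)\ge\frac{k-1}{16M}-\frac1{k^2}.$$

For large $k$ and $M=N=k$, SAA has error of constant order, while the minimax error is $O(N^{-1/2})$. By Theorem 2.4, this advantage disappears once suitable solutions are removed.

The example also shows that a term of order $N/M$ is needed in (3.2). The logarithm multiplying it is needed as well. The $\ell_1$ distance from the uniform distribution on $k$ points is the optimal reward of a problem with $\mathcal S=\{-1,1\}^k$ and $B=2$. It can be estimated to any fixed accuracy from $O(k/\log k)$ observations [18], whereas its SAA bias at the uniform distribution is at least one for $M\le k/2$.

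### 4.2. The stochastic knapsack problem

Consider the model of [9] with $k\ge2$ items, capacity $q\ge0$, unit penalty, and rewards $1/k$:

$$G(x,w)=\Big[\sum_iw_ix_i-q\Big]^+-\frac1k\sum_ix_i,\qquad x\in\{0,1\}^k.$$

Let $\mathcal W$ consist of the nonnegative size vectors with total at most $q+1$, so that $B=1$. If $P$ is uniform on the vectors $(q+1)e_i$, all solutions have expected cost zero. The bias is half the expected $\ell_1$ error of the empirical distribution, which is of order $\sqrt{k/N}$ for $N\ge k$. Hoeffding's inequality gives an upper bound of the same order on the SAA error for all $T$ and all distributions.

By Theorem 3.1, $\max_T\rho_N(T)$ is of order $\sqrt{k/N}$ for $N\ge k$. Thus, for small $\varepsilon$ and suitable side constraints, order $\varepsilon^{-2}\log|\mathcal S|$ observations are needed merely to estimate the optimal value. This is the order derived in [9] for finding an $\varepsilon$-optimal solution.

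### 4.3. Zero-one costs

Suppose that $G$ takes values in $\{0,1\}$ and that the class of cost functions has VC dimension $d\ge2$. Let $P$ be uniform on a shattered set of size $d$. Let $T$ consist of the solutions that have cost one at exactly $\lfloor d/2\rfloor$ of its points. These solutions all have the same expected cost.

For a vector $y\in\mathbb R^d$ with zero sum, the sum of the $l$ largest entries is concave in $l$, vanishes at $l=0$ and $l=d$, and has maximum $\|y\|_1/2$. At $l=\lfloor d/2\rfloor$ it is therefore at least $\|y\|_1/6$. Hence the bias on $T$ is at least a constant multiple of $\sqrt{d/N}$ for $N\ge d$.

The uniform deviation bound for VC classes [4, Chapter 13] gives SAA error at most $C\sqrt{d/N}$ on every subset. By Theorem 3.1, $\max_T\rho_N(T)$ is of order $\sqrt{d/N}$ for every such class and all $N\ge d$.

## 5. Conclusion

For bounded costs, the SAA estimators of the optimal value and of the optimality gap are minimax within a universal factor, when the worst case includes all distributions and all side constraints. Whenever the bias exceeds a fixed multiple of $B/\sqrt N$, it reflects a limit on the information in the sample. For some restricted problem, no procedure can reliably distinguish a strictly optimal candidate from one whose gap is proportional to that bias. In this worst-case sense, the more efficient general gap estimator sought in [9] does not exist.

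The constants in our proofs are large, the difficult subset need not have a short description, and the difficult distributions need not be close to a given one. Improved estimators therefore remain possible for structured feasible sets, within the limit of Theorem 3.3, and for restricted distributional models. It would be useful to know which families of side constraints with short descriptions already force (1.2).

## References

[1] G. Bayraksan and D. P. Morton, *Assessing solution quality in stochastic programs*, Math. Program., 108 (2006), pp. 495–514.

[2] E. Blais, R. Ferreira Pinto Jr., and N. Harms, *VC dimension and distribution-free sample-based testing*, in Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021.

[3] A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier, 20 (1970), pp. 335–402.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

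[5] M. Bun, R. Desai, and R. Ferreira Pinto Jr., *Testing distributions against bounded distinguishers*, arXiv:2607.15645, 2026.

[6] O. Goldreich, S. Goldwasser, and D. Ron, *Property testing and its connection to learning and approximation*, J. ACM, 45 (1998), pp. 653–750.

[7] V. Guigues, A. Juditsky, and A. Nemirovski, *Non-asymptotic confidence bounds for the optimal value of a stochastic program*, Optim. Methods Softw., 32 (2017), pp. 1033–1058.

[8] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York, 2003.

[9] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2001), pp. 479–502.

[10] H. Lam and H. Qian, *Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability*, arXiv:1810.02905, 2018.

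[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[12] W. K. Mak, D. P. Morton, and R. K. Wood, *Monte Carlo bounding techniques for determining solution quality in stochastic programs*, Oper. Res. Lett., 24 (1999), pp. 47–56.

[13] V. I. Norkin, G. C. Pflug, and A. Ruszczyński, *A branch and bound method for stochastic global optimization*, Math. Programming, 83 (1998), pp. 425–450.

[14] A. Partani, D. P. Morton, and I. Popova, *Jackknife estimators for reducing bias in asset allocation*, in Proceedings of the Winter Simulation Conference, 2006.

[15] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, *Learnability, stability and uniform convergence*, J. Mach. Learn. Res., 11 (2010), pp. 2635–2670.

[16] R. Stockbridge and G. Bayraksan, *A probability metrics approach for reducing the bias of optimality gap estimators in two-stage stochastic linear programming*, Math. Program., 142 (2013), pp. 107–131.

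[17] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg, 2014.

[18] G. Valiant and P. Valiant, *The power of linear estimators*, in Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science, 2011.

[19] Y. Wu and P. Yang, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist., 47 (2019), pp. 857–883.

[20] A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inform. Theory, 21 (1975), pp. 163–179.

[21] H. Yang and M. Yuan, *Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization*, arXiv:2611.25007, 2026.
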